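\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\done}{\mathit{done}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\hist}{\mathit{hist}}

\title{WR-Trees\\Linearizable and Wait-free Range Removal from CAS\\in $O(\log n+\log^9 p)$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This report strengthens the result that Bonnichsen, Karlsson and Probst proved for ELB-trees~\cite{bkp}. It concerns a set $E$ of keys that $p$ threads share through three operations:
\begin{itemize}
\item Search($e_1,e_2$) returns the smallest key of $E\cap[e_1;e_2]$, or $0$ if there is none.
\item Remove($e_1,e_2$) does the same, and deletes the key it returns.
\item Insert($e$) replaces $E$ by $E\cup\{e\}$.
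\end{itemize}
ELB-trees are lock-free, so a single operation can starve. They also satisfy only an \emph{interval semantics}, which is weaker than linearizability~\cite{hw}: an operation may overlook any key that is not present for its whole duration. We prove two results.
\begin{enumerate}
\item For any known number $p\ge2$ of threads, the three operations have a deterministic, linearizable and wait-free implementation from reads, writes and single-word compare-and-swap (CAS). We call it the WR-tree. In the worst case, Insert and Remove take $O(\log n+\log^9p)$ steps, where $n$ is the largest size of $E$ during the operation. Search only reads, and takes $O(\log n+\log p)$ steps.
\item CAS cannot be replaced by registers, test-and-set objects, swap objects and fetch-and-add objects, where each location is of one of these types. Every deterministic wait-free implementation from them has a Remove that takes at least $n$ steps. This holds already for three threads and the interval semantics, and it is tight when the keys are $1,\dots,n$.
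\end{enumerate}
WR-trees only compare and copy keys, and their $\log n$ term is optimal for such structures. The result is about step complexity. The exponent $9$ is too large for practical use, all updates pass through one root pointer, and we do not treat memory reclamation.

Earlier linearizable trees include a lock-free B$^+$-tree~\cite{bp}, and lock-free search trees whose amortized bounds are linear in the contention~\cite{efhr,ko}. The wait-free tree of Kokorin et al.~\cite{kaa} scans all $p$ threads. Closest to our work is the wait-free trie of Fatourou and Ruppert~\cite{fr}, which takes $O(\log U)$ steps on a universe of $U$ keys. Their technique also gives lock-free balanced trees~\cite{bat}. In all of these structures an update names the key it changes. A Remove assembled from a search and a deletion can lose one race after another. Universal constructions~\cite{herlihy,adt} do give a wait-free Remove, but with words of ordinary size their bounds are at least linear in $p$. Bounds polylogarithmic in $p$ are known for queues~\cite{nr} and deques~\cite{ar}. We know of no earlier bound for range removal that is polylogarithmic in $n$ and $p$.

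Deletion and delete-min are both special cases of Remove. The additional difficulty is that overlapping ranges form chains. Suppose Remove($i,i+1$) is executed for $i=1,\dots,m$ in turn on the keys $2,\dots,m+1$. Inserting the key $1$ beforehand changes all $m$ responses.

WR-trees execute updates in batches, as in implicit batching~\cite{batching}. The outcome of a batch is stored in a \emph{plan}. The proof rests on two facts:
\begin{enumerate}
\item A batch can be ordered so that its plan is cheap to repair after a few other updates, even when all its responses change.
\item If updates must work on a large batch before they may overtake it, then few updates overtake it, and few threads suffice to repair it.
\end{enumerate}
The order within a batch resembles the Boston mechanism for school choice~\cite{as}, and repair is a form of change propagation~\cite{abh}. We also use double refresh~\cite{adt,jayanti,fr}, bulk updates by split and join~\cite{bfs}, the even division of unfinished tasks used for Write-All~\cite{bkrs}, round-robin helping~\cite{herlihy}, and global rebuilding~\cite{overmars}. The lower bound is a quantitative valency argument in the tradition of~\cite{flp,herlihy}.

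Section~\ref{s-def} fixes the model and the terms. Section~\ref{s-tree} defines plans and shows how to repair them, and Section~\ref{s-jobs} shows how threads share that work. Section~\ref{s-corr} gives the operations and proves them linearizable. Section~\ref{s-wf} bounds their steps. Section~\ref{s-lb} proves the lower bound, and Section~\ref{s-concl} sums up.

\section{Definitions}\label{s-def}

We begin with the model and the semantics, and then describe trees and parallel computations.

There are $p\ge2$ asynchronous threads, any of which may stop. Let $L=\lceil\log_2p\rceil$. A \emph{step} is a read, write or CAS of a word, or a local word operation. A word holds a key, a pointer, or an integer polynomial in $p$ and the number of operations. Allocating a record costs its size. Addresses are not reused, so there is no ABA problem. Keys are totally ordered, $0$ is a reserved value below all keys, and ranges satisfy $e_1\le e_2$.

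An implementation is \emph{wait-free} if every operation ends after finitely many steps of its own thread. It has the \emph{interval semantics} of~\cite{bkp} if every execution admits a time-dependent set $E$ with these properties:
\begin{itemize}
\item An Insert adds its key, and a successful Remove deletes the key it returns, at one instant during the operation. The deleted key is present at that instant. Nothing else changes $E$.
\item A nonzero response lies in the range and was in $E$ at some time during the operation.
\item If a key $x$ of the range is in $E$ throughout a Search or Remove, the response is nonzero. For a Remove it is at most $x$.
\end{itemize}
Linearizability implies the interval semantics.

An \emph{update} is an Insert or a Remove. Each thread numbers its updates $1,2,\dots$. A table $\done$ holds, for each thread, the number of its latest update to have taken effect, and a \emph{tag} through which the response can be found. Updates up to that number are \emph{served}, and the following one is \emph{next}. A \emph{batch} is a set of updates with at most one from each thread.

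A \emph{tree} is an immutable leaf-oriented 2-3 tree with subtree sizes. By path copying it supports search, rank, select, insert, delete, split and join in logarithmically many steps. Tables are stored as trees.

Sets of keys are described relative to a finite set $X$, the \emph{base}:
\begin{description}
\item[Code.] The code of a key $x$ is $(r,0)$ if $x$ is the $r$'th key of $X$. It is $(r,x)$ if $x\notin X$ and exactly $r$ keys of $X$ are smaller. The lexicographic order of codes is the order of their keys.
\item[Segment.] A segment of a set of codes is a maximal group of consecutive elements of the form $(r,0),(r+1,0),\dots,(s,0)$, or a single element $(r,x)$ with $x\ne0$.
\item[Compressed tree.] This is a tree with one constant-size leaf per segment, whose subtree sizes count codes. It supports the same operations, each of which also cuts or merges $O(1)$ segments.
\end{description}
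A set that differs from $X$ in $\delta$ keys has at most $2\delta+1$ segments. We call it \emph{near} the base if $\delta=O(p^2)$. Tree operations on such a set, or on its restriction to an interval, take $O(L)$ steps however large $X$ is.

A \emph{job} is a sequence of \emph{rounds}, each consisting of \emph{tasks}. The numbers of rounds and tasks are fixed when the job is created. A task may read the inputs of the job and the outputs of earlier rounds. It modifies no existing data, and outputs a pointer to an immutable value. Reading one earlier output costs $O(L)$ steps. The last round has one task, whose output is the \emph{result}. The \emph{width} of a job is the size of its largest round.

\section{Search tree proof}\label{s-tree}

Here we define the search trees that describe the outcome of a batch, and prove that they can be repaired in parallel. The base is fixed throughout the section, and keys are identified with their codes.

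Each Remove($e_1,e_2$) defines two \emph{cuts} in the key order, one just before $e_1$ and one just after $e_2$. Fix a batch $B$ and at most $2p$ cuts that include those of $B$. The cuts divide the keys into \emph{cells}. Pad the cells with empty ones to $2^H$, where $H=L+2$, and make them the leaves of a complete binary tree. The nodes of this tree are called \emph{blocks}.

The range of a Remove is an interval of cells that omits the first cell. The maximal blocks inside this interval are its \emph{pieces}. They partition the range, and none is the root. A piece of height $\eta$ belongs to \emph{layer} $\eta$ if it is a right child, and to layer $2H-1-\eta$ if it is a left child. All pieces in one layer have the same height, so any two are equal or disjoint.

\begin{lemma}\label{l-pieces}
From left to right, the pieces of a Remove lie in strictly increasing layers.
\end{lemma}
\begin{proof}
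Let the piece $z'$ directly follow the piece $z$. If $z$ is a left child, then $z'$ starts where the sibling of $z$ starts. By maximality of $z$, it is a proper descendant of that sibling, and so a left child of smaller height. Symmetrically, if $z'$ is a right child, then $z$ is a right child of smaller height. In the remaining case $z$ is a right child and $z'$ is a left child. The layer increases in all three cases.
\end{proof}

Given a set $S$, let $K_0=S$ and let $Q_0$ be the Removes of $B$. For $r=0,\dots,2H-1$ and each block $z$ of the height used by layer $r$, define two lists:
\begin{itemize}
\item $K_r(z)$ lists the keys of $K_r$ in $z$, in increasing order.
\item $Q_r(z)$ lists the members of $Q_r$ whose piece in layer $r$ is $z$, in order of thread.
\end{itemize}
\emph{Pair} the $i$'th entries of the two lists whenever both exist. Let $K_{r+1}$ and $Q_{r+1}$ be the unpaired members of $K_r$ and $Q_r$. Let $S'$ be $K_{2H}$ together with the keys that $B$ inserts.

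The \emph{batch order} starts with the paired Removes, ordered by layer, block and thread. The Removes in $Q_{2H}$ follow, and then the Inserts, both ordered by thread.

\begin{lemma}\label{l-legal}
If $B$ is executed on $S$ in batch order, then each paired Remove returns its partner, the other Removes return $0$, and the final set is $S'$.
\end{lemma}
\begin{proof}
We use induction along the order. If a Remove $q\in Q_r$ has a piece $z$ in layer $r$ and is not paired there, then all of $K_r(z)$ is paired. So $z$ contains no key from the end of that layer until the Inserts.

Suppose $q$ is the $i$'th Remove paired in a block $z$ of layer $r$. By Lemma~\ref{l-pieces}, its pieces to the left of $z$ are empty when it executes. Exactly the first $i-1$ keys of $K_r(z)$ have been deleted. Its partner is therefore the smallest key in its range. If $q$ is never paired, all its pieces are empty when it executes.
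\end{proof}

Next we compare two inputs $(S,B)$ and $(\hat S,\hat B)$ that use the same cuts, where one batch contains the other. Let $\Delta_r$ consist of the keys on which $K_r$ and $\hat K_r$ differ and the Removes on which $Q_r$ and $\hat Q_r$ differ. Let $\delta_z$ count the members of $\Delta_r$ that belong to block $z$ in layer $r$. The \emph{excess} of an entry of $K_r(z)$ or $Q_r(z)$ is its position in its own list minus the length of the other list.

\begin{lemma}\label{l-stable}
$|\Delta_{r+1}|\le|\Delta_r|$. Moreover, every member of $\Delta_{r+1}\setminus\Delta_r$ is an entry of some $K_r(z)$ or $Q_r(z)$ with excess in $(-\delta_z;\delta_z]$.
\end{lemma}
\begin{proof}
For the first claim, the triangle inequality reduces us to adding one item to the input of the layer. A Remove with no piece in this layer only adds itself to the output. Any other item joins one of the two lists of a block. If that list was strictly shorter than the other, it stays fully paired, and one more entry of the other list becomes paired. Otherwise the other list stays fully paired. The unpaired entries were then the last $d\ge0$ entries of the list, and are now the last $d+1$, which include the former ones. In each case the output changes by one item.

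For the second claim, an entry is paired exactly when its excess is at most $0$. Each of the $\delta_z$ changes in its block alters the excess by at most one.
\end{proof}

A \emph{plan} for $(S,\done,B)$ is defined when all updates of $B$ are next in $\done$. It consists of a tag, a pointer to the base, and trees for the following:
\begin{itemize}
\item the cuts, the batch $B$ ordered by thread, and its Inserts ordered by key and thread;
\item each $K_r$, and each $Q_r$ ordered by piece in layer $r$ (if any) and thread;
\item the set $S'$, and the table $\done'$ obtained by entering the updates of $B$ in $\done$ with the plan's tag.
\end{itemize}
The trees for $K_r$ and $S'$ are compressed. The pairs are not stored, since one change can alter all of them. The response of a Remove is still found in $O(L^2)$ steps. Find the layer $r$ in which it leaves $Q_r$, take its rank in $Q_r(z)$, and select the key of that rank in $K_r(z)$.

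\begin{theorem}\label{t-plan}
Each of the following can be done by a job of width at most $10N$. If $N$ is polynomial in $p$ and the sets are near the base, the job has $O(L^2)$ rounds and each task takes $O(L^2)$ steps.
\begin{description}
\item[Build.] Given $S$, $\done$, and a list of at most $N$ next updates, possibly with repetitions, compute a plan for the batch they form.
\item[Repair.] Given are a plan for $(S,\done,B)$, a set $\hat S$, a later table $\widehat{\done}$, and lists of at most $N$ keys and $N$ threads outside which the two sets and the two tables agree. Compute a plan with the same cuts and tag for $(\hat S,\widehat{\done},\hat B)$, where $\hat B$ is $B$ without the updates served in $\widehat{\done}$.
\end{description}
\end{theorem}
\begin{proof}
A list is the output of one round, padded with blanks. We use two subroutines of $O(L)$ rounds each.

The first is merge sort. In a merging round, each task finds the element of a given rank in the union of two sorted lists by binary search, using $O(L)$ reads. To filter a list or drop repetitions, we blank the unwanted entries and sort again.

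The second applies changes at sorted positions $x_1<\dots<x_m$ to a tree. Task $0$ splits off the part below $x_1$. Task $i$ splits off the part from $x_i$ up to, but excluding, $x_{i+1}$, and applies the $i$'th change. The last part has no upper limit. Later rounds join neighboring parts in pairs.

For a repair, first look up the listed keys and threads. This gives $B\setminus\hat B$ and the exact list $\Delta_0$, which has at most $2N$ entries. Then treat the layers in order. Given $\Delta_r$, apply it to $K_r$ and $Q_r$ to obtain $\hat K_r$ and $\hat Q_r$, and sort it by block. The $i$'th change in a block $z$ nominates the entries of $K_r(z)$ and $Q_r(z)$ with excess $i$ or $1-i$. Every change also nominates itself. By Lemma~\ref{l-stable} there are at most $10N$ nominees, and they include $\Delta_{r+1}$. Whether a nominee survives the layer on either input is decided by $O(1)$ tree queries. Filtering gives $\Delta_{r+1}$. Each of the $2H$ layers takes $O(L)$ rounds.

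Finally, apply $\Delta_{2H}$ and update the trees for the batch and its Inserts. The set $S'$ can change only at keys of $\Delta_{2H}$ and at keys of Inserts on which the batches differ. The table $\done'$ can change only at the listed threads. Recompute these at most $3N$ keys and $N$ entries, and assemble the plan from its $O(L)$ trees.

For a build, drop repetitions and sort the cuts. The empty batch has a plan with these cuts in which $K_r=S'=S$ and $Q_r=\emptyset$. Apply the same procedure to this plan, adding the updates instead of deleting them.
\end{proof}

\section{Shared jobs}\label{s-jobs}

A job must complete although any thread working on it may stop. This section bounds the total effort that this requires.

A \emph{refresh} of a pointer reads it, computes a new record from shared data, and tries to install the record by CAS. If a thread refreshes twice, then some successful refresh lies entirely within these two. Indeed, if both fail, the value read by the second was installed after the first began, and the refresh that replaced this value read it later still. This is the double refresh argument~\cite{adt,jayanti}.

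The next two lemmas are essentially known~\cite{fr,erw}. We give proofs because we need to create these objects in constant time.

\begin{lemma}\label{l-array}
An array of polynomially many (in $p$) empty cells can be created in $O(1)$ steps. A cell can be written by its owner, or filled by anyone if it is empty, in $O(L)$ steps. A snapshot takes $O(1)$ steps. It is an immutable binary tree over the cells, of height $O(L)$, with subtree counts and sums. When a write or fill returns, the cell's value is visible in all later snapshots until it is overwritten.
\end{lemma}
\begin{proof}
Use a complete binary tree whose nodes are allocated by CAS on first use. Each node points to an immutable version of its subtree, and a missing node stands for an empty subtree. A writer changes its leaf, by CAS in the case of a fill. It then refreshes each ancestor twice, bottom up, from the versions of the children. A snapshot reads the version at the root. A successful refresh reads the children after the previous version was installed, so versions never move backwards. By double refresh, the leaf's value reaches each ancestor in turn.
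\end{proof}

\begin{lemma}\label{l-counter}
A linearizable counter that hands out tickets $0,1,2,\dots$ can be created in $O(1)$ steps. If the number of draws is polynomial in $p$, each takes $O(L^2)$ steps.
\end{lemma}
\begin{proof}
Use an array in which each thread counts its own draws. Let each root version also hold a tree of all earlier root versions. Order the draws by the first root version that shows them, and then by thread. A thread increments its cell and finds that version by binary search. Its ticket is the total of the preceding version, plus the increase between the two versions in the cells of smaller threads.
\end{proof}

Each job has a write-once field for its result. A \emph{run} of the job, with parameter $N$, is a pointer to a \emph{phase}. A phase holds the outputs of the completed rounds, an array for the outputs of the current round, a fixed snapshot of that array, and a new counter. Let $u\ge1$ be the number of tasks missing in the snapshot. An \emph{attempt} on the run does the following.
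\begin{enumerate}
\item If the job has a result, stop. Otherwise read the phase and draw a ticket $k$.
\item If $k<3\max(u,N)$, perform missing task number $k\bmod u$ and fill its cell.
\item Otherwise take a new snapshot. Form a phase for the tasks still missing, or for the next round if none are missing, and try to install it by CAS. If the last round is complete, set the job's result instead.
\end{enumerate}
Cells are filled once, and a round begins only after the previous one is complete. The result is therefore that of a correct execution of the job. Different runs of a job share only its inputs and its result field.

\begin{lemma}\label{l-run}
If at most $N$ threads use a run, then at most $6m+4N(1+\log_2m)$ tickets are drawn for a round of $m$ tasks. For job sizes and $N$ polynomial in $p$, an attempt costs $O(L^2)$ steps plus at most one task.
\end{lemma}
\begin{proof}
Consider a phase and let $\theta=3\max(u,N)$. A thread draws at most one ticket $k\ge\theta$ in it, because afterwards the phase has been replaced or the result is set. So the phase has at most $\theta+N\le3u+4N$ tickets.

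When a ticket $k\ge\theta$ is drawn, all smaller tickets have been drawn, and at most $N$ of them belong to unfinished attempts. Each of the $u$ tasks received at least $\lfloor\theta/u\rfloor\ge2N/u$ tickets. It is still missing only if all of these attempts are unfinished. Hence at most $u/2$ tasks are missing in the new snapshot. Summing over the at most $1+\log_2m$ phases gives the bound. The cost follows from Lemmas~\ref{l-array} and~\ref{l-counter}.
\end{proof}

\section{Correctness}\label{s-corr}

We now describe the WR-tree and its operations, and then derive their semantics. Let $M=p(p+2)$ and $N_i=(L+1)2^i$.

Time is divided into \emph{sessions}. The base $X$ of a session is the set at its start. It is stored as a pair $(T,Y)$, where $T$ is an ordinary tree for the previous base and $Y$ is a compressed tree for $X$ relative to $T$. A key is encoded or decoded with $O(1)$ queries to $T$ and $Y$.

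Each session has a \emph{flattening job} that computes an ordinary tree for $X$. Its first round turns each segment of $Y$ into a tree, by splitting $T$ or creating a leaf. Each later round joins neighbors in pairs. This job has one run, with parameter $p$. If $X$ is empty, its result is preset.

Plans are computed in \emph{slots} $L,\dots,0$. A plan is built in some slot, called its \emph{origin}. It is then repaired in each lower slot, and takes effect when it leaves slot $0$. Threads descend through corresponding \emph{levels}. They enter level $L$ by writing to an array $A$ of the session, which has one cell per thread. They enter a level $i<L$ through a \emph{gate}, which consists of a counter and an array of $2^i$ cells.

The root pointer $G$ refers to an immutable record with these fields:
\begin{itemize}
\item the session, and the number of updates served in it;
\item the current set $S$ as a compressed tree, the table $\done$, and the last plan that took effect;
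\item for each slot $i$, a job and an input plan $\inp_i$, either of which may be absent;
\item for each $i<L$, the $L+1$ latest gates for level $i$ (or all of them, if there are fewer), and a tree $\hist_i$ of plans weighted by batch size.
\end{itemize}
Records change by the following transitions.
\begin{description}
\item[Start($i$)] puts a new job in slot $i$, replacing any job there. The job uses the present values of the fields. It has runs $0,\dots,L$, and run $j$ has parameter $N_j$.

If $\inp_i$ is absent, the job is a build with origin $i$, a new tag, and $N=N_i$. An initial round reads the cells of the stored gates for level $i$, or of $A$ if $i=L$, and keeps the updates that are next.

Otherwise the job repairs $\inp_i$ and has the same origin. An initial round lists the threads of the updates in $\hist_i$, and the keys they inserted or removed. Here $N$ is the larger of $N_i$ and the number of these updates.

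\item[Pass($i$),] for $i>0$, applies when the job in slot $i$ has a result $P$. It empties slot $i$, sets $\inp_{i-1}=P$, and performs Start($i-1$). It keeps $\inp_i$.

\item[Commit] applies when the job in slot $0$ has a result $P$, say of origin $h$. It replaces $S$ and $\done$ by the $S'$ and $\done'$ of $P$, counts the batch as served, and makes $P$ the last plan. For $i<h$ it erases $\inp_i$ and $\hist_i$ and opens a new gate for level $i$. For $h\le i<L$ it appends $P$ to $\hist_i$, unless the batch is empty. It then performs Start($i$) for all $i\le h$.

Finally, if the session has now served at least $M$ updates and its flattening job has a result $T'$, a new session begins with base $(T',S)$.
\end{description}
A session begins with $S$ recoded relative to its base, which takes at most one segment. It has a new array $A$, one new gate for each level below $L$, no input plans and empty histories, and every slot is started. The table $\done$ and the last plan carry over. The first base is empty.

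A \emph{$j$-epoch} is a maximal period within a session that contains no commit of origin at least $j$. Records number the epochs, so a thread can tell when one has ended. Every $j$-epoch lies within a $(j+1)$-epoch. Each $(i+1)$-epoch has its own gate for level $i$, and $\hist_i$ holds the nonempty commits made so far within it.

A thread that \emph{refreshes} $G$ reads the record and \emph{publishes} its last plan, by storing a pointer to the plan in the plan's tag. It then goes through the jobs of that record. For each one that has a result and has not been replaced by an earlier transition of this refresh, it applies Pass or Commit to a private copy. It installs the copy by CAS. We regard the transitions of a successful refresh as occurring in order at that CAS. At most one of them is a commit.

Any thread $t$ may work for any update $q$ by calling \textbf{Submit($q$)}. The number $R=O(L^6)$ is fixed in Lemma~\ref{l-gate}.
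\begin{enumerate}
\item[S1.] Read $G$, and return if $q$ is served. Otherwise let $\sigma$ be the session. Encode the arguments of $q$, write the encoded update to $A[t]$, and set $j=L$.
\item[S2.] Read $G$, and return if $q$ is served or $\sigma$ has ended. Otherwise let $\varepsilon$ be the current $j$-epoch.
\item[S3.] Repeat $R$ times: read $G$, and go to S4 if $\varepsilon$ has ended. Otherwise make an attempt on run $j$ of the job in the highest nonempty slot $i\le j$, and refresh $G$ twice.
\item[S4.] If $j>0$, draw a ticket $k$ at the gate that $\varepsilon$ has for level $j-1$. If moreover $k<2^{j-1}$, write the encoded update to cell $k$ of that gate and decrease $j$. In all cases go to S2.
\end{enumerate}
Thread $t$ performs its own \textbf{update} $q$ as follows. It uses $p$ shared registers $\mathit{Post}$, and a constant $c$ fixed in Lemma~\ref{l-session}.
\begin{enumerate}
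\item[U1.] Read $G$ and make $c$ attempts on the flattening job of the session.
\item[U2.] Write $q$ to $\mathit{Post}[t]$.
\item[U3.] Advance a private index $t'$ cyclically through the threads. If $\mathit{Post}[t']$ holds an update, submit it once.
\item[U4.] Call Submit($q$) until $q$ is served.
\item[U5.] Read $G$ and publish its last plan. Follow the tag in $\done[t]$ to a plan, look up the response of $q$, and decode it.
\end{enumerate}
\textbf{Search($e_1,e_2$)} reads $G$ once and encodes $e_1$. It finds the least element of $S$ that is not smaller, and decodes it. It returns this key if it exists and is at most $e_2$, and returns $0$ otherwise.

\begin{lemma}\label{l-valid}
The result of a job in a slot is a plan for the values that $S$ and $\done$ had when the job started. All updates in its batch were posted before the result was set.
\end{lemma}
\begin{proof}
We use induction over the jobs. For builds, the claim follows from Theorem~\ref{t-plan}. Consider a repair in slot $i$. Every new $(i+1)$-epoch erases $\inp_i$ and restarts slot $i+1$. So the job that produced $\inp_i$ started in the same $(i+1)$-epoch as the repair, and all nonempty commits between the two starts are in $\hist_i$. By Lemma~\ref{l-legal}, the lists of keys and threads cover all changes to $S$ and $\done$. Theorem~\ref{t-plan} therefore applies.
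\end{proof}

\begin{theorem}\label{t-lin}
WR-trees are linearizable.
\end{theorem}
\begin{proof}
Every commit restarts slot $0$. By Lemma~\ref{l-valid}, a committed plan is therefore a plan for the current $S$ and $\done$. Linearize its updates at the commit, in batch order. They have been invoked and are next, so none is linearized twice. By U4, no update returns before it is linearized. By Lemma~\ref{l-legal}, the plan's responses and the new set are those of the sequential execution. A change of session alters only the representation of the set.

In U5 the tag leads to the committed plan. That plan is either the last one, or it was published by the refresh that made the following commit. Finally, linearize each Search at its read of $G$.
\end{proof}

\section{Wait-freedom}\label{s-wf}

It remains to bound the steps of a thread under an arbitrary schedule. We first bound the length of a session, then the population of a level, and then the work in an epoch.

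\begin{lemma}\label{l-session}
For a suitable constant $c$, every session serves fewer than $M+p$ updates. Hence $S$ and all sets in plans are near the base.
\end{lemma}
\begin{proof}
We use induction over the sessions. The tree $Y$ has $O(M)$ segments, so the flattening job has $O(M)$ tasks in $O(L)$ rounds. By Lemma~\ref{l-run}, it hands out $O(M+pL^2)=O(M)$ tickets. Choose $c$ so that $c(M-p)$ exceeds this number.

Consider the commit that first raises the count to at least $M$. At most $p$ of the counted updates were invoked before the session. Each of the others completed U1 on this session's job before it was posted. One of these attempts drew no ticket, so it found the result set. By Lemma~\ref{l-valid}, this happened before the committing refresh tested that result. The session thus ends at this commit, which adds at most $p$ updates. A set in a plan differs from the plan's $S$ in at most $p$ keys.
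\end{proof}

The next five lemmas concern a single session. A \emph{request} is a call of Submit that does not return in S1. It is \emph{open} while its update is unserved. It \emph{reaches} level $h$ when its entry becomes visible in a gate for that level, or in $A$ if $h=L$. Requests reach the levels in decreasing order.

\begin{lemma}\label{l-two}
The following hold for every level $h$.
\begin{enumerate}
\item[(a)] An open request that has reached level $h$ is visible in a stored gate for that level, or in $A$ if $h=L$.
\item[(b)] After a request has reached level $h$, at most one commit of origin $h$ leaves it open.
\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $h$. Part (a) holds for $h=L$, because a thread does not leave Submit during the session while its request is open. For $h<L$, suppose the request used the gate of the $(h+1)$-epoch $\varepsilon$. It had reached all higher levels when it observed $\varepsilon$ in S2. If the gate is no longer stored, then $L+1$ commits of origin above $h$ have occurred since. Two of them have the same origin. By (b) for that level, the request is not open.

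For (b), note that jobs of origin $h$ occur only in slots $i\le h$, and input plans of origin $h$ only in slots $i<h$. A commit of origin $h$ discards all of them. So the second such commit comes from a build started at or after the first. If the request is still open just before the second commit, then by (a) this build found its update, which was next. Repairs drop only served updates. The second commit therefore serves it.
\end{proof}

\begin{lemma}\label{l-pop}
Every job in slot $i$ has width at most $10N_i$. At most $N_j$ threads use its run $j$.
\end{lemma}
\begin{proof}
For $h<L$, the stored gates for level $h$ are fixed during an $(h+1)$-epoch, and have at most $N_h$ cells. By Lemma~\ref{l-two}(a), at most $N_h$ requests are, at some time in that epoch, open after having reached level $h$.

Each update in $\hist_i$ was committed within the current $(i+1)$-epoch with origin at most $i$. It comes from a request that had reached level $i$ and was open until that commit. So $\hist_i$ holds at most $N_i$ updates, and Start($i$) always uses $N=N_i$.

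Run $j$ is used only for jobs in slots $i\le j$. Such a job occupies its slot within a single $j$-epoch. Each user of the run had an open request at level $j$ when it observed this epoch in S2. This gives the bound for $j<L$. For $j=L$ we have $p\le N_L$.
\end{proof}

A commit of low origin can discard work done on a plan of high origin. The next lemma shows that this happens rarely.

\begin{lemma}\label{l-jobs}
There is always a nonempty slot $i\le j$, and the highest one holds a job of origin at least $j$. At most $(L+1)^2$ jobs of origin at least $j$ occupy slots during one $j$-epoch.
\end{lemma}
\begin{proof}
Let $o_i$ be the origin of $\inp_i$, or $i$ if $\inp_i$ is absent. Then $o_i\ge i$. Pass($i$) sets $o_{i-1}=o_i$. A commit has origin $h=o_0$ and sets $o_i=i$ for $i<h$. Both transitions restart every slot whose value they set, and a commit also restarts slot $h$. They therefore preserve three invariants:
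\begin{itemize}
\item $o_0\le o_1\le\dots\le o_L$.
\item A job in slot $i$ has origin $o_i$.
\item If slot $i$ is empty, then $i>0$ and $o_{i-1}=o_i$.
\end{itemize}
The first claim follows, since the job in question has origin $o_j$.

Within a $j$-epoch, call a commit of origin $h<j$ a \emph{setback at $h$} if $o_h\ge j$. Just after it, no $o_i$ lies in $[h;j)$. This stays true for the rest of the epoch: passes only copy values, and later commits within the epoch have origin below $h$ and introduce only values below $h$. So there is at most one setback at each $h$.

Let $a_i$ count the jobs of origin at least $j$ in slot $i$ during the epoch. Such a job arises in one of three ways. It may be present at the start, which requires $i\ge j$. It may be started by a setback at $i$, which requires $i<j$. Otherwise it is started by passing on the result of a job counted in $a_{i+1}$. Hence $a_L\le1$ and $a_i\le a_{i+1}+1$, so every $a_i$ is at most $L+1$.
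\end{proof}

\begin{lemma}\label{l-gate}
There is an $R=O(L^6)$ with the following property. If a request completes S4 without decreasing $j$, then $\varepsilon$ has ended.
\end{lemma}
\begin{proof}
We count all attempts made in S3 for one $j$-epoch $\varepsilon$. By Lemma~\ref{l-jobs} they concern at most $(L+1)^2$ jobs. By Theorem~\ref{t-plan} and Lemma~\ref{l-pop}, each has $O(L^2)$ rounds of at most $10N_j$ tasks, and at most $N_j$ threads use its run $j$. By Lemma~\ref{l-run}, that run hands out $O(L^3N_j)$ tickets. Each thread makes at most one attempt on it without drawing a ticket, because the following double refresh removes a job that has a result. The total is thus at most $CL^62^j$ for a constant integer $C$. Let $R=2CL^6+1$.

If $j=0$, then $R$ alone exceeds the total, so the request left S3 early. If $j>0$, its ticket was at least $2^{j-1}$. So at least $2^{j-1}$ executions of S3 for $\varepsilon$ had finished. They cannot all have made $R$ attempts, so one of them left early. In both cases some thread has seen that $\varepsilon$ ended.
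\end{proof}

\begin{lemma}\label{l-submit}
Apart from encoding its arguments, Submit takes $O(L^9)$ steps.
\end{lemma}
\begin{proof}
At most $L$ iterations of S2--S4 decrease $j$. By Lemma~\ref{l-gate}, every other iteration contains the end of the session or a commit of origin $h\ge j$. The request has already reached level $h$. By Lemma~\ref{l-two}(b), at most $L+1$ such commits leave it open. So there are at most $2L+2$ full iterations, with $O(L^7)$ attempts and refreshes in total.

A task takes $O(L^2)$ steps by Theorem~\ref{t-plan} and Lemma~\ref{l-session}. This includes the initial rounds, where a task reads one cell or looks up one response. An attempt therefore takes $O(L^2)$ steps. So does a refresh, which handles $O(L)$ jobs, histories and gate lists at $O(L)$ steps each. Finally, a thread is refused at most once by any gate, since the epoch has then ended. So a gate has $O(p)$ draws, and S4 takes $O(L^2)$ steps.
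\end{proof}

\begin{lemma}\label{l-help}
U4 calls Submit at most twice.
\end{lemma}
\begin{proof}
Suppose $q$ is unserved after two calls. The session $\sigma$ of the second call began after $q$ was posted, and it has ended. It served at least $p(p+2)$ updates, and so at least $p+2$ consecutive updates of one thread. All but the first and last of these ran entirely within $\sigma$. One of these $p$ or more updates found $q$ in U3 and submitted it. That call returned before $\sigma$ ended, so $q$ was served. This is a contradiction.
\end{proof}

\begin{theorem}\label{t-main}
For $p\ge2$ threads, WR-trees are a deterministic, linearizable and wait-free implementation of Search, Remove and Insert from reads, writes and single-word CAS. Let $n\ge2$ bound the size of the set during an operation. Then a Search takes $O(\log n+\log p)$ steps, and a Remove or Insert takes $O(\log n+\log^9p)$ steps.
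\end{theorem}
\begin{proof}
Linearizability is Theorem~\ref{t-lin}. An operation uses only sessions that overlap it. By Lemma~\ref{l-session}, their bases and their trees $T$ have $n+O(p^2)$ keys at most. So an encoding, a decoding and a flattening task each take $O(\log n+L)$ steps. A Search performs one encoding, one query to $S$ and one decoding. By Lemma~\ref{l-help}, an update performs $c$ flattening attempts, at most three calls of Submit, one lookup in a plan and one decoding. Lemma~\ref{l-submit} gives the bound.
\end{proof}

\section{Lower bound without CAS}\label{s-lb}

The interval semantics alone does not require CAS. For the keys $1,\dots,n$, keep one readable swap object per key. An Insert stores $1$. A Remove swaps $0$ into the objects of its range from left to right until it obtains a $1$, and a Search reads them in the same way. Every operation makes at most $n$ accesses. This section proves that this number cannot be lowered.

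Call an object \emph{weak} if it is of one of two kinds. In the first kind, every operation either only reads, or sets a value that does not depend on the old one. Registers, test-and-set objects and swap objects are of this kind. In the second kind, every operation is a read or a fetch-and-add. Values may be unbounded. In this section only accesses to objects count as steps, and $De$ denotes the configuration reached from $D$ by the step $e$.

\begin{lemma}\label{l-weak}
Let $e$ and $f$ be the next steps of two threads in a configuration $D$ with only weak objects. Then the memory in $Dfe$ equals the memory in $Def$ or the memory in $De$.
\end{lemma}
\begin{proof}
The first case holds if the steps access different objects, if one of them only reads, or if both add. Otherwise $e$ overwrites the effect of $f$.
\end{proof}

Fix a deterministic wait-free implementation from weak objects that has the interval semantics for three threads. First insert the keys $1,\dots,n$. One thread then performs $b=\text{Remove}(1,n)$. The other two perform the operations $a_i=\text{Remove}(i,i)$, which are invoked in order of $i$. We write $n+1$ for the response $0$ of $b$.

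A configuration is at \emph{stage} $m$ if the Removes invoked so far are $b,a_1,\dots,a_m$. Its \emph{values} are the responses of $b$ in the extensions that complete these operations and invoke no others. In every such extension, the interval semantics gives two facts:
\begin{itemize}
\item The response of $b$ is at most $m+1$.
\item For $i\le m$, the operation $a_i$ returns $0$ exactly when $b$ returns $i$.
\end{itemize}
So if a configuration has several values, each is $m+1$ or the index of a pending $a_i$.

\begin{lemma}\label{l-third}
Let $e$ and $f$ be the next steps of two operations in $D$. Suppose $De$ has the single value $v$ and $Dfe$ has the single value $w\ne v$. Then no third pending operation is $b$, $a_v$ or $a_w$.
\end{lemma}
\begin{proof}
The configuration $Def$ also has the single value $v$. By Lemma~\ref{l-weak}, a third operation running alone gives the same response from $Dfe$ as from $De$ or from $Def$. But the response of each of $b$, $a_v$ and $a_w$ distinguishes $v$ from $w$.
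\end{proof}

Call a configuration \emph{undecided} if it has several values and exactly one $a_i$ is pending.

\begin{lemma}\label{l-extend}
An undecided configuration at stage $m<n$ can be extended to an undecided configuration at stage $m+1$, with $b$ taking at least one step.
\end{lemma}
\begin{proof}
Let $a_j$ be pending, so the values are $j$ and $m+1$. Invoke $a_{m+1}$ on the idle thread. Let $D_0,D_1,\dots$ be the configurations reached as $a_j$ runs alone to completion, and let $e$ be the next step of $b$.

We claim that some $D_ke$ has several values. Suppose instead that each has a single value $v_k$. We may delay all steps of $a_{m+1}$ until $b$ and $a_j$ have finished, so $v_k\in\{j,m+1\}$. Every execution that completes $b$ and $a_j$ in this way passes through some $D_ke$, so both values occur. Hence $\{v_k,v_{k+1}\}=\{j,m+1\}$ for some $k$. This contradicts Lemma~\ref{l-third}, with $a_{m+1}$ as the third operation.

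Starting from such a $D_ke$, take steps that leave several values for as long as possible. By wait-freedom this ends in a configuration $D$ that has several values, but in which every step leaves only one. In $D$ the operation $b$ is pending. So is at least one of $a_j$ and $a_{m+1}$, because $b$ is deterministic.

Suppose both are pending. By Lemma~\ref{l-third}, with $b$ as the third operation, their next steps lead to the same value. The step of $b$ must then lead to a different value. Both values lie in $\{j,m+1,m+2\}$, so one of them is some $i\in\{j,m+1\}$. Lemma~\ref{l-third}, with $a_i$ as the third operation, gives a contradiction. So $D$ is undecided.
\end{proof}

\begin{theorem}\label{t-lb}
Consider any deterministic wait-free implementation from weak objects that has the interval semantics for three threads. For every $n\ge1$ such that $1,\dots,n$ are keys, it has an execution in which the set holds at most $n$ keys and one Remove takes at least $n$ steps.
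\end{theorem}
\begin{proof}
Invoke $b$ and $a_1$. Either of them returns $1$ if it runs alone, since it cannot tell that the other was invoked. So this configuration is undecided. Applying Lemma~\ref{l-extend} $n-1$ times gives an undecided configuration in which $b$ has taken at least $n-1$ steps. Its response is not yet determined, so it must take another step.
\end{proof}

\section{Conclusion}\label{s-concl}

WR-trees provide the operations of ELB-trees with exact semantics. Each operation takes effect at one instant during its execution. Search and Remove return
\[
\begin{cases}
\min\bigl(E\cap[e_1;e_2]\bigr) & \text{if } E\cap[e_1;e_2]\ne\emptyset,\\
0 & \text{otherwise,}
\end{cases}
\]
for the set $E$ at their place in the linearization. With single-word CAS and $p$ threads, every Search ends within $O(\log n+\log p)$ steps and every update within $O(\log n+\log^9p)$ steps, under any schedule. With only weak objects, a deterministic wait-free Remove needs $n$ steps in the worst case, even for three threads and the interval semantics.

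\end{document}
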